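# Limit Cuts for Imbalanced Data with Discontinuous Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuts of nearest-neighbor graphs are usually explained by a limit formula that assumes a continuous density. This excludes a dense cluster that touches a sparse one. We find the limit of cuts on rank-modulated degree (RMD) graphs, including $k$-NN graphs, for densities of bounded variation and their uniform limits. We treat fixed cuts as well as optimal ratio, normalized and size-constrained cuts with any number of clusters. The classical formula fails along a jump of the density: on the $k$-NN graph, the best cut there is strictly cheaper than a cut on either side, by an explicit factor between $1/2$ and $1$. We also show that bounded variation is a sharp threshold. Under any weaker $L^1$ modulus of continuity, the optimal cut value can fail to converge.

## 1 Introduction

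Clusters of very different size often differ in density as well. Where two such clusters touch, the density jumps instead of passing through a valley. Graph-based clustering looks for the boundary by minimizing an objective such as the ratio cut (RCut) or normalized cut (NCut) on a neighborhood graph.

For imbalanced clusters, Qian and Saligrama [1] proposed a size-constrained minimum cut (PCut) together with RMD graphs, in which nodes of sparse regions receive fewer neighbors. Their main theorem states that the rescaled cut of a fixed hyperplane $S$ tends to

$$C_d\int_S f^{1-1/d}\rho^{1+1/d},\qquad C_d=\frac{2\eta_{d-1}}{(d+1)\eta_d^{1+1/d}}.\tag{1}$$

Here $f$ is a Lipschitz density, $\rho$ is the degree modulation, and $\eta_d$ is the volume of the unit ball.

To our knowledge, existing limit theorems for $k$-NN cuts all assume continuity of $f$. For discontinuous $f$, one might expect optimal cuts to obey (1) with the smaller of the two one-sided values, since a cut can move slightly to the sparser side. We show that this is false and find the correct limit.

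**Our Contributions:**

- We weaken the Lipschitz hypothesis of [1] to cover all densities of bounded variation (BV) and their uniform limits. We also strengthen the conclusion from one hyperplane to all partitions, so that the minimizers of PCut, RCut and NCut converge (Theorem 2).
- We compute the cost of a jump explicitly for $k$-NN graphs, and for RMD graphs whose ranks use many more than $k$ neighbors (Theorem 3).
- We show that no weaker $L^1$ modulus of continuity guarantees convergence (Theorem 4).

The ranks are computed throughout from the same sample as the graph.

**Related Work:**

Maier, von Luxburg and Hein [3] proved (1) for $\rho=1$. The extension in [1], which also appears in [2], is obtained by replacing the ranks with their limits. Convergence of optimal cuts was proved for fixed-radius graphs in [4, 5, 7], with rates in [8]. The closest result to ours is due to García Trillos [6], who treats optimal cuts of symmetrized $k$-NN graphs. These works, like the spectral results of [9], assume a continuous or smoother density. Continuum functionals with BV weights are studied in [10]. The discount found here comes from the adaptive neighborhood radius, which those functionals do not have.

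Our proofs use the blow-up method of Fonseca and Müller [11], and a division of the sample into cells as in [7, 9]. One-dimensional optimal profiles for translation-invariant nonlocal energies go back to Alberti and Bellettini [12]. Our kernel is not translation invariant, and our monotonicity argument is closer to the one used for seriation in [13].

Section 2 defines the objectives and Section 3 the graph. Section 4 states the limit theorems, Section 5 gives the counterexample, and Section 6 concludes. Proofs are in the appendix.

## 2 PCut, RCut and NCut

Let $V$ consist of the first $n$ points of an i.i.d. sequence with law $\mu=f\,dx$ on $\Omega\subset\mathbb R^d$, where $d\ge2$. Given a directed graph on $V$ and a set $C\subset V$, let $\mathrm{Cut}(C)$ count the edges between $C$ and $V\setminus C$ in both directions. Let $\mathrm{vol}(C)$ be the sum of the out-degrees in $C$. This is the convention of [3], and it produces the constant in (1).

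Fix $K\ge2$ and $0<\delta<1/K$. For a partition of $V$ into nonempty sets $C_1,\dots,C_K$, put

$$\mathrm{RCut}=\sum_i\frac{\mathrm{Cut}(C_i)}{|C_i|},\qquad \mathrm{NCut}=\sum_i\frac{\mathrm{Cut}(C_i)}{\mathrm{vol}(C_i)}.$$

PCut is the problem of minimizing $\sum_i\mathrm{Cut}(C_i)$ subject to $|C_i|\ge\delta n$ for all $i$.

We say that sets $C^n\subset V$ converge to $D\subset\Omega$ if the empirical measure of the sample, restricted to $C^n$, converges weakly to $\mu|_D$.

## 3 RMD Graphs

We use the construction of [1].

**(1) Ranks.** Let $\Delta(y)$ be the mean distance from $y$ to its $l$ nearest neighbors in $V\setminus\{y\}$. The rank of $y$ is
$$R(y)=\frac1n\,\#\{v\in V:\Delta(y)\le\Delta(v)\}.$$

**(2) Degrees.** Fix $\lambda\in(0,1]$. Each node $v$ sends an edge to its
$$k_v=\lceil k(\lambda+2(1-\lambda)R(v))\rceil$$
nearest neighbors. The choice $\lambda=1$ gives the $k$-NN graph.

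**(3) Scales.** Both $k$ and $l$ are $o(n)$, and $k/\log n$ and $l/\log n$ tend to infinity. Put
$$\varepsilon=(k/n)^{1/d},\qquad h=(l/n)^{1/d},\qquad \kappa_n=h/\varepsilon .$$
We assume $\kappa_n\to\kappa\in[0,\infty]$. If $\lambda=1$ or $f$ has no jumps, the limits below do not depend on $\kappa$, so this assumption can be dropped.

## 4 Analysis

**Regularity conditions:**

- **(R1)** $\Omega$ is bounded and open with Lipschitz boundary, and $0<f_{\min}\le f\le f_{\max}<\infty$ on $\Omega$.
- **(R2)** $f$ lies in the $L^\infty$ closure of $BV(\Omega)\cap L^\infty(\Omega)$.
- **(R3)** There are no flat regions: $F(y)=\mu(f\le y)$ is continuous.

These are weaker than the assumptions of [1]. Condition (R2) covers all uniformly continuous densities. It also covers densities that are uniformly continuous on each of finitely many pieces of finite perimeter.

We say that $f$ has *one-sided limits* $a,b$ at $x$ if some hyperplane through $x$ splits $B(x,s)$ into halves on which the averages of $|f-a|$ and $|f-b|$, respectively, tend to zero with $s$. Under (R2), such limits $f^-,f^+$ exist at $\mathcal H^{d-1}$-almost every point of $\Omega\cap\partial^*D$, where $\partial^*D$ is the reduced boundary of any set $D$ of finite perimeter. This holds for BV functions [14, Theorem 3.77] and passes to uniform limits.

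We begin with the ranks.

**Theorem 1.** *Assume (R1) and (R3). Almost surely, at every $y\in\Omega$ where $f$ has one-sided limits $a,b$,*
$$R(y)\to F\Big(\frac{a+b}2\Big).$$
*In particular, $R(y)\to F(f(y))$ at every Lebesgue point of $f$.*

Next we define the cost of a cut per unit area. Put
$$\rho(y)=\lambda+2(1-\lambda)F(y),\qquad \sigma_0(y)=C_d\,y^{1-1/d}\rho(y)^{1+1/d}.$$
Thus (1) equals $\int_S\sigma_0(f)$.

Give $\mathbb R^d$ a density that depends only on the height $t=x_d$, namely $f_{ab}(t)=a$ for $t<0$ and $f_{ab}(t)=b$ for $t\ge0$. Let $q(t,m)$ be the radius of a ball of mass $m$ centered at height $t$. In this model, the density seen by the statistic $\Delta$ and the neighborhood radius are

$$\hat f_{ab}(t)=\frac1{\eta_d}\Big(\frac{d+1}{d}\int_0^1q(t,m)\,dm\Big)^{-d},\qquad r_\kappa(t)=q\big(t,\rho(\hat f_{ab}(t/\kappa))\big).$$

We read $\hat f_{ab}(t/0)$ as $f_{ab}(t)$, and $\hat f_{ab}(t/\infty)$ as $\hat f_{ab}(0)=(a+b)/2$.

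A *profile* is a measurable function $w:\mathbb R\to[0,1]$ that equals $0$ near $-\infty$ and $1$ near $+\infty$. Its energy is

$$e_\kappa(w)=\eta_{d-1}\iint\big(r_\kappa(t)^2-(t-t')^2\big)_+^{\frac{d-1}2}\,|w(t)-w(t')|\,f_{ab}(t)f_{ab}(t')\,dt\,dt'.\tag{2}$$

Define

$$\sigma_{\rm fix}(a,b)=e_\kappa(1_{(0,\infty)}),\qquad \sigma(a,b)=\min\Big\{\inf_we_\kappa(w),\ \sigma_0(\min(a,b))\Big\}.$$

Both are symmetric in $a,b$. Every profile satisfies $\int|w(t+z)-w(t)|\,dt\ge|z|$, with equality for steps. Hence

$$\sigma(a,a)=\sigma_{\rm fix}(a,a)=\sigma_0(a).\tag{3}$$

Finally, put
$$P(D)=\int_{\Omega\cap\partial^*D}\sigma(f^-,f^+)\,d\mathcal H^{d-1},\qquad \mu_\rho(D)=\int_D\rho(f)\,d\mu,$$
with $P(D)=\infty$ if $D$ does not have finite perimeter in $\Omega$.

**Theorem 2.** *Assume (R1) and (R2), and also (R3) if $\lambda<1$. The following hold almost surely.*

**(a) Fixed cuts.** *Let $D$ be any half-space or bounded Lipschitz domain with $0<\mu(D)<1$, and let $S=\Omega\cap\partial D$. For the partition $(V\cap D,V\setminus D)$,*
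$$\frac{\mathrm{RCut}}{k\varepsilon}\to\Big(\frac1{\mu(D)}+\frac1{\mu(D^c)}\Big)\int_S\sigma_{\rm fix}(f^-,f^+),$$
$$\frac{\mathrm{NCut}}{\varepsilon}\to\Big(\frac1{\mu_\rho(D)}+\frac1{\mu_\rho(D^c)}\Big)\int_S\sigma_{\rm fix}(f^-,f^+).$$

**(b) Arbitrary cuts.** *If $C^n\to D$, then $\liminf \mathrm{Cut}(C^n)/(nk\varepsilon)\ge P(D)$. Conversely, every partition $(D_i)_{i\le K}$ of $\Omega$ into sets of finite perimeter is a limit of partitions $(C_i^n)$ of $V$ with $\mathrm{Cut}(C_i^n)/(nk\varepsilon)\to P(D_i)$ for each $i$.*

**(c) Optimal cuts.** *The minimum values of PCut, RCut and NCut, divided by $nk\varepsilon$, $k\varepsilon$ and $\varepsilon$ respectively, converge to*
$$\min_{\mu(D_i)\ge\delta}\sum_iP(D_i),\qquad \min\sum_i\frac{P(D_i)}{\mu(D_i)},\qquad \min\sum_i\frac{P(D_i)}{\mu_\rho(D_i)}.$$
*These minima are over partitions of $\Omega$ into $K$ sets of positive measure. Every subsequence of discrete minimizers has a further subsequence converging to a continuum minimizer.*

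By (3), part (a) contains the RCut limit of [1] for $d\ge2$. For NCut it corrects the balancing term of [1]: the volume counts modulated degrees, so $\mu_\rho$ must replace $\mu$.

The proof has two steps:

1. Near almost every point of a cut, the graph agrees closely with the two-phase model outside a set of small perimeter.
2. That set can be relabeled at small cost. Averaging parallel to the cut then leaves the one-dimensional energy (2).

The next theorem solves the one-dimensional problem in two cases.

**Theorem 3.** *Let $a<b$, and let $c(z)$ be the energy (2) of $1_{(z,\infty)}$ when $\rho\equiv1$. The number*
$$\theta=\frac{\min_zc(z)}{C_d\,a^{1-1/d}}$$
*depends only on $d$ and $b/a$, and satisfies $\frac12<\theta<1$. Moreover,*
$$\sigma(a,b)=\theta\,C_d\,a^{1-1/d}\qquad\text{if }\lambda=1,$$
$$\sigma(a,b)=C_d\,a^{1-1/d}\min\Big\{\rho(a)^{1+1/d},\ \theta\,\rho\big(\tfrac{a+b}2\big)^{1+1/d}\Big\}\qquad\text{if }\kappa=\infty.$$
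*The bound $\frac12$ is the best one valid in all dimensions, since $\limsup_{b/a\to\infty}\theta\le\frac12+\frac{\eta_d}{4\eta_{d-1}}$.*

**Imbalanced Data and Density Jumps:**

Consider a box filled by two uniform clusters of densities $a<b$ that meet along a cross-section. There is no valley, and (1) gives every parallel cross-section of the sparse cluster the same cost. On the $k$-NN graph, however, $P$ makes the interface strictly cheaper than every other parallel cross-section, whatever the cluster sizes. Nodes just on the sparse side spend some of their edges on the dense cluster, which thins the graph behind them.

Rank modulation can weaken this effect, because the ranks average the density across the jump. For densities satisfying (R3) and $\kappa=\infty$, a jump is cheaper than its sparse side exactly when $\theta\rho(\frac{a+b}2)^{1+1/d}<\rho(a)^{1+1/d}$.

## 5 A Density Without a Limit Cut

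A density, extended by zero, has bounded variation exactly when $\|f(\cdot+z)-f\|_{L^1}=O(|z|)$. No weaker bound of this type suffices for Theorem 2.

**Theorem 4.** *Let $\lambda=1$ and let $k$ be as in Section 3. Let $\omega$ be increasing with $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a density $f$ on $(0,1)^d$, smooth off one hyperplane, with*
$$\tfrac12\le f\le2,\qquad \|f(\cdot+z)-f\|_{L^1}=O(\omega(|z|)),$$
*for which the two-way minimum of $\mathrm{RCut}/(k\varepsilon)=\mathrm{NCut}/\varepsilon$ almost surely fails to converge.*

The construction uses ever thinner smooth ridges. Each acts as a jump at one sample size and as a continuous density at a later one.

## 6 Conclusion

Limit cut analysis extends to densities of bounded variation, and in terms of $L^1$ moduli of continuity it extends no further. Away from jumps the classical formula holds for all partitions. Along jumps it is replaced by a one-dimensional minimum cut, which shows that $k$-NN cuts favor density jumps as well as valleys. We have not treated flat regions when $\lambda<1$. For $\lambda<1$ and finite $\kappa$, the cost of a jump is given only by the variational formula.

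## Appendix: Proofs of Theorems

Constants $c,C$ depend only on $d,\Omega,K,\lambda,f_{\min},f_{\max}$. Put $L=1+(3/(\eta_df_{\min}))^{1/d}$ and extend $f$ by zero. The three lemmas used below are proved after the theorems.

**Passing to the continuum.** Choose $\zeta=o(\min(\varepsilon,h))$ with $n\zeta^d/\log n\to\infty$. The Voronoi cells in $\Omega$ of a maximal $\zeta$-separated set have diameter at most $2\zeta$ and mass at least $c\zeta^d$. By Chernoff's bound and Borel–Cantelli, almost surely each cell $Q$ contains $(1+o(1))n\mu(Q)$ sample points, uniformly in $Q$.

Divide each cell into parts of equal mass, one for each of its sample points. This gives a map $T=T_n:\Omega\to V$ with

$$|Tx-x|\le2\zeta,\qquad n\mu(T^{-1}v)=1+o(1)\quad\text{uniformly in }v.\tag{4}$$

Theorems 1 and 2 use only (4) and the almost sure absence of ties between distances. Since weak convergence of indicators to an indicator is strong, $C^n\to D$ is equivalent to $\mu(T^{-1}C^n\,\triangle\,D)\to0$.

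Let $\varrho_v$ be the distance from $v$ to its $k_v$-th neighbor. By (R1) and (4), $c\varepsilon\le\varrho_v\le C\varepsilon$. For a labeling $u$ of $\Omega$ and a set $U\subset\Omega$, define

$$E_n(u;U)=\varepsilon^{-d-1}\int_U\!\int_\Omega1\{|Tx-Ty|\le\varrho_{Tx}\}\,1\{u(x)\ne u(y)\}\,f(x)f(y)\,dy\,dx,$$

and write $E_n(u)=E_n(u;\Omega)$. If $u$ is induced through $T$ by a partition $(C_i)$ of $V$, then

$$E_n(u)=\frac{1+o(1)}{2nk\varepsilon}\sum_i\mathrm{Cut}(C_i).\tag{5}$$

We use two standard facts. First, the translation estimate for BV functions gives

$$\varepsilon^{-d-1}\int_U\int_{|y-x|\le C\varepsilon}|\varphi(x)-\varphi(y)|\,dy\,dx\le C'\,|D\varphi|\big(\{\operatorname{dist}(\cdot,U)\le C\varepsilon\}\big).\tag{6}$$

Near $\partial\Omega$ we apply this to a BV extension with $|D\varphi|(\partial\Omega)=0$ [14, Proposition 3.21].

Second, we use the following result ([4, Theorem 4.1]; see also [7, Lemma 3.3]).

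**Compactness.** *If $\varphi_n$ is bounded in $L^1(\Omega)$ and $\varepsilon^{-d-1}\iint_{\Omega^2,\,|x-y|\le c\varepsilon}|\varphi_n(x)-\varphi_n(y)|$ is bounded, then a subsequence converges in $L^1(\Omega)$ to a BV function.*

### Proof of Theorem 1

Define
$$\hat f_n(y)=\frac{l}{n\eta_d}\Big(\frac{d+1}d\Delta(y)\Big)^{-d}.$$
At a point $y$ with one-sided limits $a,b$, Lemma 2(i) with $t=0$ gives $\hat f_n(y)\to(a+b)/2$. Lemma 2(ii) finishes the proof. ∎

The same argument gives $k_{Tx}/k\to\rho(f(x))$ for almost every $x$. By dominated convergence,

$$C^n\to D\quad\Longrightarrow\quad |C^n|/n\to\mu(D)\ \text{ and }\ \mathrm{vol}(C^n)/(nk)\to\mu_\rho(D).\tag{7}$$

### Proof of Theorem 2

Let $u$ label a partition $(D_i)$ of $\Omega$ into sets of finite perimeter. Let $\nu$ be $\mathcal H^{d-1}$ restricted to $\Omega\cap\bigcup_i\partial^*D_i$. Almost every point of this set lies on exactly two reduced boundaries, so $\sum_iP(D_i)=2\int\sigma\,d\nu$. Here and below, $\sigma$ and $\sigma_{\rm fix}$ are evaluated at $(f^-,f^+)$.

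At $\nu$-almost every $x_0$, we have $\nu(B(x_0,s))\sim\eta_{d-1}s^{d-1}$, and $x_0$ is a $\nu$-Lebesgue point of $\sigma$ and $\sigma_{\rm fix}$. Fix a small $\beta>0$. The Vitali–Besicovitch covering theorem gives finitely many balls $B$, with disjoint closures in $\Omega$ and radii below $\beta$, such that:

- they cover all but $\beta$ of $\nu$;
- Lemma 1 holds in each ball, with main term $\int_B\sigma_{\rm fix}\,d\nu$ or $\int_B\sigma\,d\nu$ and error $C\sqrt\beta\,\nu(B)$.

By (6), the energy of $u$ outside these balls has upper limit at most $C\beta$. Sum the estimates of Lemma 1 and let $\beta\to0$. Parts (i) and (ii) give

$$E_n(u)\to\int\sigma_{\rm fix}\,d\nu,\tag{8}$$

$$\liminf E_n(u_n)\ge\int\sigma\,d\nu\quad\text{for two-valued }u_n\to u\text{ in measure}.\tag{9}$$

The modifications in part (iii) change $u$ on a set of volume at most $C\beta\,\nu(\Omega)$. A diagonal argument therefore gives labelings $z_n$ with

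$$z_n\to u\text{ in measure},\qquad\limsup E_n(z_n)\le\int\sigma\,d\nu.\tag{10}$$

**Part (a).** The functions $1_D\circ T$ and $1_D$ differ only within $2\zeta$ of $\partial D$. This set has volume $o(\varepsilon)$, so their energies differ by $o(1)$. Apply (5), (7) and (8).

**Part (b).** If the lower limit is finite, compactness shows that $D$ has finite perimeter. Then (5) and (9) give the lower bound.

For the converse, choose independent points $\xi_v$ with law $\mu$ conditioned on $T^{-1}v$, and put $u_n(x)=z_n(\xi_{Tx})$. The edge indicator is constant on products of fibers of $T$, so $\mathbb E\,E_n(u_n)\le E_n(z_n)$.

If $x$ has law $\mu$, then so does $\xi_{Tx}$, and $|x-\xi_{Tx}|\le 4\zeta$. Approximating the indicators $1_{D_i}$ by continuous functions shows that $\mathbb E\,\mu(u_n\ne u)\to0$. By Markov's inequality, there are outcomes for which $u_n$ satisfies (10).

These labelings come from partitions of $V$. By (5), the sum of their rescaled cuts has upper limit at most $\sum_iP(D_i)$. Each term also obeys the lower bound, so each converges.

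**Part (c).** For RCut and NCut, part (b) and (7) show that the upper limit of the discrete minima is at most the continuum infimum.

For PCut, we first make a feasible continuum partition strictly feasible. Some class has mass at least $1/K>\delta$. Choose $K-1$ distinct density points of it, and give the balls of radius $s$ around them to the other classes, one each. Every other class gains mass at least $cs^d$ and loses $o(s^d)$. The cost grows by $O(s^{d-1})$. Apply (b) and let $s\to0$.

Discrete minimizers therefore have bounded rescaled cuts. By compactness, a subsequence converges to a partition of $\Omega$. For PCut the limit is feasible.

For RCut and NCut, suppose that $A_n=T^{-1}C_i^n$ had mass tending to zero. Since the objective is bounded, compactness would apply to $1_{A_n}/\mu(A_n)$. These functions have norm one in $L^1(\mu)$ and tend to zero in measure, a contradiction. So every limit class has positive mass.

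The lower bound in (b), together with (7), now shows that the limit is a minimizer and that the minima converge. ∎

### Proof of Theorem 3

Take $\rho\equiv1$. Write
$$r(t)=q(t,1),\qquad J(t,t')=\eta_{d-1}\big(r(t)^2-(t-t')^2\big)_+^{(d-1)/2},\qquad M(t)=\int_0^tf_{ab}.$$
Then $\int J(t,t')\,dM(t')=1$ for every $t$.

**Step 1: monotonicity of the kernel.** For $t_1<t_2$, the difference
$$\big(r(t_2)^2-(t_2-t')^2\big)-\big(r(t_1)^2-(t_1-t')^2\big)$$
is increasing in $t'$. So $J(t_2,\cdot)-J(t_1,\cdot)$ changes sign at most once, from negative to positive. It also has integral zero. Hence $\int_z^\infty J(t,t')\,dM(t')$ is nondecreasing in $t$.

In addition, $J(t',t)$ is nonincreasing in $|t-t'|$ for fixed $t'$. The symmetric kernel $H(t,t')=J(t,t')+J(t',t)$ therefore satisfies

$$\begin{aligned}t\mapsto\int_z^\infty H(t,t')\,dM(t')&\quad\text{is nondecreasing for }t<z,\\ t\mapsto\int_{-\infty}^z H(t,t')\,dM(t')&\quad\text{is nonincreasing for }t>z.\end{aligned}\tag{11}$$

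**Step 2: a single step is optimal.** By $L^1$ approximation, it suffices to consider profiles with constant values $w_i$ on consecutive intervals $I_0,\dots,I_{N+1}$. The two end intervals are unbounded, with $w_0=0$ and $w_{N+1}=1$. The energy is $\sum_{i<j}H_{ij}|w_j-w_i|$, where $H_{ij}=\iint_{I_i\times I_j}H\,dM\,dM$.

Replace $|y|$ by $\Psi(y)=\sqrt{y^2+\beta^2}$ and minimize over *nondecreasing* $w$. At a minimizer, for $1\le i\le N$, put
$$g_i=\Big(\int_{I_i}dM\Big)^{-1}\sum_{j\ne i}H_{ij}\Psi'(w_j-w_i).$$
This is a negative multiple of the partial derivative in $w_i$.

Consider a maximal block of indices with equal values. The function $j\mapsto\Psi'(w_j-w_i)$ is the same for every $i$ in the block. It is nondecreasing and vanishes on the block. By (11), $g_i$ is nondecreasing along the block.

If the block contains $N+1$, then $g_i\le0$ on it because $w_j\le1$. Otherwise, if it has any free coordinate, its last coordinate can be raised. Minimality gives $g_i\le0$ at that coordinate, and hence throughout the block. The symmetric argument gives $g_i\ge0$.

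Thus the gradient vanishes. By convexity, $w$ is also a minimizer without the monotonicity constraint. Let $\beta\to0$. The energy of a nondecreasing profile is an average of the energies of steps, so
$$\inf_we(w)=\min_zc(z).$$
The minimum is attained because $c$ is continuous and is constant near each of $\pm\infty$.

By dilation, multiplying both densities by $y$ multiplies this minimum by $y^{1-1/d}$. Replacing $\rho\equiv1$ by a constant $\rho$ multiplies it by $\rho^{1+1/d}$. This proves both formulas for $\sigma$, and shows that $\theta$ depends only on $d$ and $b/a$.

**Step 3: upper bounds on $\theta$.** Rescale so that $a=1/\eta_d$. Then $r(t)=1$ for $t\le-1$ and $r(t)<1$ for $t>-1$. Take $z=-1$.

Edges going upward across $z$ contribute exactly $\frac12C_da^{1-1/d}$, as they do at constant density $a$. Edges going downward start at heights in $(-1,0)$, where the density is $a$ and the radius is less than $1$. They contribute strictly less. Hence $\theta<1$.

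The downward contribution is at most $\frac a2\int_{-1}^0r(t)^d\,dt$. As $b\to\infty$ we have $r(t)\to|t|$ on $(-1,0)$, so this bound tends to $a/(2(d+1))$. Dividing by $C_da^{1-1/d}$ gives $\eta_d/(4\eta_{d-1})$.

**Step 4: the lower bound on $\theta$.** Keep this normalization. For $m\ge0$, let $G_t(m)$ be the mass of the part of the ball centered at height $t$ where $M>M(t)+m$. Let $G(m)$ be the same quantity at constant density $a$. Then
$$-G_t'(m)=\eta_{d-1}\big(r(t)^2-y(m)^2\big)_+^{\frac{d-1}2},\qquad -G'(m)=\eta_{d-1}\big(1-m^2/a^2\big)_+^{\frac{d-1}2},$$
where $y(m)=M^{-1}(M(t)+m)-t$.

Since $y(0)=0$ and $0\le y'\le1/a$, the function $m^2/a^2-y(m)^2$ is nondecreasing. So $G_t-G$ is first nondecreasing and then nonincreasing. It vanishes at infinity. It is nonnegative at zero, because $a<b$ implies $G_t(0)\ge\frac12$. Hence $G_t\ge G$.

The upward contribution to $c(z)$ is therefore
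$$\int_{-\infty}^zG_t\big(M(z)-M(t)\big)\,dM(t)\ge\int_0^\infty G(m)\,dm=\tfrac12C_da^{1-1/d}.$$
The downward contribution is positive, so $\theta>\frac12$. ∎

### Proof of Theorem 4

Consider densities proportional to $1+\psi(x_1)$, where $0\le\psi\le1$ and $\psi$ vanishes outside $(\frac12,\frac12+\beta)$. Let $Y_n$ be the two-way minimum of $\mathrm{RCut}/(k\varepsilon)$. For piecewise continuous $\psi$, Theorem 2 gives
$$Y_n\to\min_D\frac{P(D)}{\mu(D)(1-\mu(D))}.$$

In the unit cube, a set of volume $m\le\frac12$ has relative perimeter at least $4m(1-m)$ [15]. Its relative perimeter is also at least $cm^{1-1/d}$. Use the first bound for $m\ge\sqrt\beta$ and the second for smaller $m$. If $\psi$ is continuous, it follows that $\lim Y_n\ge4C_d-o(1)$ as $\beta\to0$, uniformly in $\psi$.

If instead $\psi$ jumps from $0$ to $1$ somewhere, cutting there gives $\lim Y_n\le4\theta C_d+o(1)$, where $\theta<1$ corresponds to $b/a=2$. Fix $\beta$ small and choose $y_1<y_2$ strictly between the two bounds.

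Start from $\psi=0$ and alternate two operations:

1. Add the indicator of a new short interval, separated from the earlier ones. The intervals accumulate only at $\frac12$.
2. Replace that indicator by a smooth unimodal function with values in $[0,1]$, supported in the same interval.

After operation $j$, choose $n_j>n_{j-1}$ such that, with probability at least $1-2^{-j}$ under the current density, $Y_{n_j}<y_1$ for odd $j$ and $Y_{n_j}>y_2$ for even $j$. Require all later operations together to change the density by at most $2^{-j}/n_j$ in $L^1$. This is possible because each operation can be arbitrarily small in $L^1$.

Under the final density, the law of the first $n_j$ points changes by at most $2^{-j}$ in total variation. By Borel–Cantelli, almost surely
$$\liminf Y_n\le y_1<y_2\le\limsup Y_n.$$

Finally, a ridge of width $s_i$ has $L^1$ modulus at most $2\min(|z|,s_i)$. This is at most $2^{-i}\omega(|z|)$ for all $z$ once $s_i$ is small enough. Choosing the widths accordingly and summing gives the stated modulus. ∎

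### Lemmas

**Lemma 1 (local cut estimates).** *Let $u$ and $\nu$ be as in the proof of Theorem 2, and let $\beta>0$ be small. For $\nu$-almost every $x_0$ and all sufficiently small $s$, the following hold. Here $B_s=B(x_0,s)$, $A_s=\eta_{d-1}s^{d-1}$, and $a,b$ are the one-sided limits of $f$ at $x_0$.*

*(i) $\limsup_n|E_n(u;B_s)-\sigma_{\rm fix}(a,b)A_s|\le C\sqrt\beta\,A_s$.*

*(ii) If there are two labels and $u_n\to u$ in measure, then $\liminf_nE_n(u_n;B_s)\ge(\sigma(a,b)-C\sqrt\beta)A_s$.*

*(iii) There are labelings $z_n$, equal to $u$ outside $B_{(1-\beta)s}$, with $\limsup_nE_n(z_n;B_s)\le(\sigma(a,b)+C\sqrt\beta)A_s$.*

*Proof.* Error terms $o(s^{d-1})$ refer to $s\to0$ with $\beta$ fixed, after taking upper limits in $n$.

**Choice of $x_0$.** The measure $\nu$ is carried by countably many $C^1$ hypersurfaces. Let $\Gamma$ be one of them. Call a BV function $g$ *negligible* at $x_0$ if
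$$|Dg|(B_s)=o(s^{d-1}),\qquad\int_{B_s}|g|=o(s^d).$$

For $\varphi\in BV(\Omega)$ and $x_0\in\Gamma$, let $\tilde\varphi$ take the constant values $\varphi^\pm(x_0)$ on the two sides of $\Gamma$. By the trace theorem [14, Theorem 3.77],
$$|D(\varphi-\tilde\varphi)|(B_s)\le|D\varphi|(B_s\setminus\Gamma)+\sum_\pm\int_{\Gamma\cap B_s}|\varphi^\pm-\varphi^\pm(x_0)|\,d\mathcal H^{d-1}.$$
A finite measure that does not charge $\Gamma$ has zero $(d-1)$-density at almost every point of $\Gamma$ [14, Theorem 2.56]. Almost every point of $\Gamma$ is also a Lebesgue point of both traces. So $\varphi-\tilde\varphi$ is negligible at almost every $x_0\in\Gamma$.

Choose $x_0$ with this property for each $1_{D_i}$ and for a sequence of BV functions converging uniformly to $f$. Require also that $\nu(B_s)\sim A_s$. Let $\tilde u$ and $\tilde f$ be the resulting two-valued functions. We call the two labels of $\tilde u$ by the names $0$ and $1$, with $\tilde f=a$ on side $0$.

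Take coordinates centered at $x_0$ in which $\Gamma=\{x_d=\gamma(x')\}$, $\nabla\gamma(0)=0$, and side $0$ lies below $\Gamma$. Put
$$t(x)=x_d-\gamma(x'),\qquad\Phi(x)=(x',t(x)).$$
The map $\Phi$ preserves volume. On $B_{3s}$ it distorts distances by a factor that tends to $1$ as $s\to0$.

**An exceptional set of small perimeter.** Take $\beta'\le\beta$ from Lemma 2. By (R2), there is a negligible $g\ge0$ with $|f-\tilde f|\le\beta'/3+g$ almost everywhere near $x_0$.

Let $g_n(x)$ be the sum of $g(x)$ and the averages of $g$ over $B(x,L\varepsilon)$ and $B(x,Lh)$. For large $n$, the variation and integral of $g_n$ on $B_{2s}$ are at most three times those of $g$ on $B_{3s}$. By the coarea formula and Markov's inequality, there is a level $y\in(\beta'/6,\beta'/3)$ such that $W_n=B_{2s}\cap\{g_n>y\}$ satisfies

$$\operatorname{Per}(W_n;B_{2s})+|W_n|/s=o(s^{d-1}).\tag{12}$$

Let $x\in B_{2s}\setminus W_n$. On both averaging balls, the mean of $|f-\tilde f|$ is at most $2\beta'/3$. For small $s$, replacing $\Gamma$ by the horizontal plane at height $\gamma(x')$ adds at most $\beta'/3$ to these means. Lemma 2 gives

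$$|\varrho_{Tx}-\varepsilon r_{\kappa_n}(t(x)/\varepsilon)|\le\beta\varepsilon.$$

Also $|f-\tilde f|\le\beta$ almost everywhere on $B_{2s}\setminus W_n$.

Define $E_n^\pm$ like $E_n$, but with $\tilde f$ in place of $f$ and with the edge condition
$$|\Phi x-\Phi y|\le\varepsilon\big(r_{\kappa_n}(t(x)/\varepsilon)\pm2\beta\big).$$
For $x\in B_s$ and $x,y\notin W_n$, the kernel of $E_n$ lies between $1-C\beta$ times that of $E_n^-$ and $1+C\beta$ times that of $E_n^+$.

For a labeling $z$, let $z^\circ$ equal $0$ on $W_n$ and $z$ elsewhere. Pairs with both points in $W_n$ then contribute nothing. Pairs with exactly one point in $W_n$ are controlled by (6) and (12). Uniformly in $z$, we get

$$\begin{aligned}E_n^-(z^\circ;B_s)&\le(1+C\beta)E_n(z;B_s)+o(s^{d-1}),\\ E_n(z^\circ;B_s)&\le(1+C\beta)E_n^+(z;B_s)+o(s^{d-1}).\end{aligned}\tag{13}$$

Let $e_n^\pm$ be the energy (2) with radius $r_{\kappa_n}\pm2\beta$. A layered labeling $w(t(x)/\varepsilon)$ has $E_n^\pm$-energy $e_n^\pm(w)$ per unit of horizontal area. By Lemma 3(i), $e_n^\pm=(1+O(\sqrt\beta))e_{\kappa_n}$.

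**Proof of (i).** By (6) and negligibility, replacing $u$ by $\tilde u$ costs $o(s^{d-1})$. The pairs that contribute to the energy of $\tilde u$ lie in the strip $|t|\le C\varepsilon$.

Consider the vertical segments $\{x'\}\times(-s,s)$ with $|x'|<3s/2$. A segment that meets $W_n$ in positive length either contains a jump of $1_{W_n}$ or lies almost entirely in $W_n$. By slicing and (12), these segments have total horizontal area $o(s^{d-1})$. Pairs in the strip with a point in $W_n$ therefore contribute $o(s^{d-1})$ to each of $E_n$ and $E_n^\pm$.

The kernel comparison applies to all other pairs. Since $e_{\kappa_n}(1_{(0,\infty)})\to\sigma_{\rm fix}(a,b)$ by Lemma 3(ii), part (i) follows.

**Gluing.** Suppose that $z$ equals $z_1$ on $B_{s'}$ and $z_2$ outside. Its energy is at most the energy of $z_1$ on $B_{s'}$, plus that of $z_2$ outside $B_{s'}$, plus
$$C\varepsilon^{-d-1}\iint_{|x-y|\le C\varepsilon}|1_{B_{s'}}(x)-1_{B_{s'}}(y)|\,1\{z_1(y)\ne z_2(y)\}\,dx\,dy.$$
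Average over $s'\in((1-2\beta)s,(1-\beta)s)$. For some $s'$ in this range, the last term is at most

$$\frac{C}{\beta s}\,\big|\{z_1\ne z_2\}\cap B_{2s}\big|.\tag{14}$$

Take the profiles $w_n$ from Lemma 3(iii) and put $\bar w_n(x)=w_n(t(x)/\varepsilon)$. These labelings agree with $\tilde u$ outside a strip whose width tends to zero as $n\to\infty$. By (12) and negligibility, (14) is $o(s^{d-1})$ in both applications below.

**Proof of (iii).** Glue $\bar w_n^\circ$ inside to $u$ outside. By (13), the inside contributes at most
$$(\sigma(a,b)+C\sqrt\beta)A_s+o(s^{d-1}).$$
By (6) and $\nu(B_s)\sim A_s$, the remaining shell contributes at most $C\beta A_s+o(s^{d-1})$. This proves (iii).

**Proof of (ii).** Glue $u_n^\circ$ inside to $\bar w_n$ outside. In the coordinates $\Phi$, regard the result as a $\{0,1\}$-valued function on $(\mathbb R/4s\mathbb Z)^{d-1}\times\mathbb R$. Its horizontal average, with heights divided by $\varepsilon$, is a profile.

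By Jensen's inequality, the total $E_n^-$-energy on this cylinder is at least $(4s)^{d-1}\inf e_n^-$. Outside $B_{s'}$, only points with $|x'|\ge(1-3\beta)s$ contribute to the energy of $\bar w_n$. Using (13) and (14), we obtain

$$(4s)^{d-1}\inf e_n^-\le(1+C\beta)E_n(u_n;B_s)+\big[(4s)^{d-1}-A_{(1-3\beta)s}\big]e_n^-(w_n)+o(s^{d-1}).$$

By Lemma 3, both $\inf e_n^-$ and $e_n^-(w_n)$ are eventually within $C\sqrt\beta$ of $\sigma(a,b)$. Rearranging proves (ii). ∎

**Lemma 2 (ranks and radii).** *Assume (R1) and (4). For each $\beta>0$ there is $\beta'>0$ such that the following hold for all large $n$. Let $x\in\Omega$ and $a,b\in[f_{\min},f_{\max}]$ be arbitrary. Let $f_*$ be any rotated and translated copy of $f_{ab}$, and let $t$ be the signed height of $x$ above its interface.*

*(i) If the mean of $|f-f_*|$ on $B(x,Lh)$ is at most $\beta'$, then $|\hat f_n(y)-\hat f_{ab}(t/h)|\le\beta$ for $y=x$ and $y=Tx$.*

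*(ii) Under (R3), $\sup_y|R(y)-F(\hat f_n(y))|\le\beta$.*

*(iii) Assume (R3) or $\lambda=1$. If the means of $|f-f_*|$ on both $B(x,Lh)$ and $B(x,L\varepsilon)$ are at most $\beta'$, then $|\varrho_{Tx}-\varepsilon r_{\kappa_n}(t/\varepsilon)|\le\beta\varepsilon$.*

*Proof.* Let $m(t,\cdot)$ be the inverse of $q(t,\cdot)$. Since the model density is at least $f_{\min}$,

$$|q(t,m)-q(t,m')|\le C|m-m'|^{1/d}.\tag{15}$$

(i) By (4), uniformly for $r\le L-\frac12$, the ball $B(y,hr)$ contains $l\,[m(t/h,r)+O(\beta')+o(1)]$ sample points. By (15), the distance from $y$ to its $j$-th neighbor is
$$h\,\big[q(t/h,j/l)+O(\beta'^{1/d})+o(1)\big],$$
uniformly for $j\le l$. Average over $j$ and take $\beta'$ small.

(ii) At Lebesgue points of $f$, part (i) with $a=b=f(x)$ gives $\hat f_n(Tx)\to f(x)$. By (4), the empirical distribution of $(\hat f_n(v))_{v\in V}$ converges weakly to the law with distribution function $F$. Since $F$ is continuous, the distribution functions converge uniformly. Now use
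$$R(y)=\frac1n\#\{v:\hat f_n(v)\le\hat f_n(y)\}.$$

(iii) The counting argument of (i), at scale $\varepsilon$, gives
$$\varrho_{Tx}=\varepsilon\,\big[q(t/\varepsilon,k_{Tx}/k)+O(\beta'^{1/d})+o(1)\big].$$
By (i), (ii) and uniform continuity of $\rho$, the ratio $k_{Tx}/k$ is arbitrarily close to $\rho(\hat f_{ab}(t/h))$ when $\beta'$ is small and $n$ is large. For $\lambda=1$, both equal $1$. Conclude by (15). ∎

**Lemma 3 (profiles).** *Let $a,b\in[f_{\min},f_{\max}]$ and let $\beta>0$ be small.*

*(i) Changing the radius function in (2) by at most $2\beta$ changes the energy of each profile by a factor $1+O(\sqrt\beta)$, uniformly in $\kappa$.*

*(ii) For each fixed profile, $e_{\kappa_n}(w)\to e_\kappa(w)$. Moreover, $\inf_we_{\kappa_n}(w)\to\sigma(a,b)$.*

*(iii) There are $\{0,1\}$-valued profiles $w_n$, equal to $1_{(0,\infty)}$ outside $[-L_n,L_n]$ with $\varepsilon L_n\to0$, such that $\limsup e_{\kappa_n}(w_n)\le\sigma(a,b)+\beta$.*

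*Proof.* All radii lie in $[c,L]$, so the kernel in (2) is bounded below for $|t-t'|\le c/2$. The function $z\mapsto\|w(\cdot+z)-w\|_{L^1}$ is subadditive. Hence

$$\iint_{|t-t'|\le4L}|w(t)-w(t')|\,dt\,dt'\le Ce_\kappa(w).\tag{16}$$

Changing the radius by $2\beta$ changes the kernel by at most $C\sqrt\beta$, and only where $|t-t'|\le4L$. This proves (i).

The function $\hat f_{ab}$ is continuous, takes values between $a$ and $b$, and equals $f_{ab}$ outside $[-L,L]$. So $r_{\kappa_n}\to r_\kappa$ almost everywhere, and dominated convergence gives the first claim in (ii).

Assume $a\le b$, by symmetry. Since $e_\kappa(w)=\int_0^1e_\kappa(1_{\{w>y\}})\,dy$, infima may be taken over $\{0,1\}$-valued profiles. The step at $-L(\kappa_n+2)$ has $e_{\kappa_n}$-energy exactly $\sigma_0(a)$, and $\varepsilon L(\kappa_n+2)\to0$. Either this step or a fixed near-minimizer of $e_\kappa$ proves (iii). This also gives the upper bound on $\inf e_{\kappa_n}$ in (ii).

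It remains to prove the lower bound. If $0<\kappa<\infty$, the radii converge uniformly and (i) applies. If $\kappa=0$, they agree with $r_0$ outside $[-L\kappa_n,L\kappa_n]$, so $|e_{\kappa_n}(w)-e_0(w)|\le C\kappa_n$ for every profile.

Let $\kappa=\infty$, and take $\{0,1\}$-valued profiles with bounded energies $e_{\kappa_n}$. Call a window $[iL,(i+4)L]$, $i\in\mathbb Z$, *pure* if the minority value occupies length at most $\beta$ in it. By (16), at most $C/\beta$ windows are impure. Overlapping pure windows have the same majority value.

There is therefore a pure window of value $0$ followed, within distance $C/\beta$, by a pure window of value $1$. Reset the profile to $0$ to the left of the first midpoint and to $1$ to the right of the second. This adds at most $C\beta$ to the energy, and confines the transition to an interval of length $C/\beta$.

Along a subsequence, these intervals either stay bounded or escape to infinity.

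- If they stay bounded, local uniform convergence of $r_{\kappa_n}$ to $r_\infty$ gives the lower bound $\inf e_\infty$.
- If they escape, the density near them is a constant $y\in\{a,b\}$, and the radius there is at least $(\rho(a)/(\eta_dy))^{1/d}$. The argument for (3) gives the lower bound $C_d\,y^{1-1/d}\rho(a)^{1+1/d}\ge\sigma_0(a)$.

In both cases the original energies have lower limit at least $\sigma(a,b)-C\beta$. Letting $\beta\to0$ completes the proof. ∎
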